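# HOW MANY LAGRANGE MULTIPLIERS ATTRACT PERTURBED MINIMIZERS? A SHARP BOUND IN CORANK TWO

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A directional perturbation can split a stationary point with nonunique Lagrange multipliers into many stationary points. We ask how many multipliers are limits of multipliers of perturbed *local minimizers* lying within square-root distance of the base point. Let the Jacobian of the active constraints have corank $k$ and a null space of dimension $\nu$, and let some multiplier be strictly complementary. For $k=2$ and all directions outside an explicit exceptional set, we prove that there are at most $\max\{1,\nu\}$ such multipliers, and that they are in convex position. For every $\nu\ge2$ the bound is attained under the Mangasarian–Fromovitz constraint qualification and second-order sufficiency. The same argument shows that a quadratic form in $\nu$ variables has at most $2\nu$ strict local minimizers on a nonzero level set of a pair of quadratic forms, which is also sharp. For fixed $k\ge3$ we construct problems with at least a constant times $\nu^{k-1}$ such multipliers, but we do not prove a matching upper bound.

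Key words: Karush–Kuhn–Tucker system, nonunique multipliers, critical multipliers, Hölder stability, local nonglobal minimizers, quadratic constraints.
AMS subject classifications. 90C31, 90C20, 90C26

## 1 Introduction

Consider the parametric problem

$$\text{minimize } f(\sigma,x)\quad\text{subject to}\quad F(\sigma,x)=0,\quad G(\sigma,x)\le0,\tag{1.1}$$

where $\sigma\in\mathbf R^s$, $x\in\mathbf R^n$, and $f$, $F$, $G$ are twice continuously differentiable, with values in $\mathbf R$, $\mathbf R^l$, $\mathbf R^m$. Put $g=(F,G)$, $y=(\lambda,\mu)$ and $L=f+\langle y,g\rangle$. With subscripts for partial derivatives, the Karush–Kuhn–Tucker (KKT) system is

$$L_x(\sigma,x,y)=0,\quad F(\sigma,x)=0,\quad \mu\ge0,\quad G(\sigma,x)\le0,\quad\langle\mu,G(\sigma,x)\rangle=0.\tag{1.2}$$

Let $\bar x$ be a stationary point for $\sigma=\bar\sigma$, with multiplier set $\mathcal M\neq\emptyset$. Inactive constraints play no role locally, so we assume $G(\bar\sigma,\bar x)=0$. Define

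$$J=g_x(\bar\sigma,\bar x),\qquad T=\ker J,\qquad Y=\ker J^{\mathrm T},\qquad\nu=\dim T,\qquad k=\dim Y.$$

The set $\mathcal M$ lies in a translate of $Y$, and we call $k$ the *corank*. Let $P$ be the orthogonal projector onto $Y$, and set

$$H(y)=L_{xx}(\bar\sigma,\bar x,y),\qquad b(d)=-2Pg_\sigma(\bar\sigma,\bar x)d,\quad d\in\mathbf R^s.$$

For a symmetric bilinear form $S$ we write $S[u]=S[u,u]$. We will refer to the Mangasarian–Fromovitz constraint qualification (MFCQ) and to the following two conditions.

**(SC)** Some $y^\circ=(\lambda^\circ,\mu^\circ)\in\mathcal M$ is strictly complementary, that is, $\mu^\circ>0$.

**(SOSC)** For every $\xi\in T\setminus\{0\}$ there is $y\in\mathcal M$ with $H(y)[\xi]>0$.

Condition (SC) is automatic if $m=0$. Under (SC), $T$ is the critical cone, so (SOSC) is the usual second-order sufficient condition.

Izmailov [6] studied which elements of $\mathcal M$ persist when (1.2) is perturbed. Lipschitz stability is typically confined to multipliers violating strict complementarity. A strictly complementary multiplier can be square-root stable if it is *critical*, meaning that the restriction of $H(y)$ to $T$ is singular. See [4, 7] for later developments.

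Persistence in this sense does not distinguish minimizers from other stationary points. In [6, Example 3.3], one perturbation direction preserves two multipliers, and only the critical one belongs to perturbed minimizers. This suggests the following notion.

**Definition 1.1** A multiplier $y\in\mathcal M$ is *minimizing in the direction* $d$ if there are $t_j\to0+$, parameters $\sigma^j=\bar\sigma+t_jd+o(t_j)$, and local minimizers $x^j$ of (1.1) for $\sigma=\sigma^j$, with multipliers $y^j\to y$, such that

$$\|x^j-\bar x\|=O(t_j^{1/2}).\tag{1.3}$$

Any limit point of $(x^j-\bar x)/t_j^{1/2}$ is called a *primal direction* for $y$. The set of minimizing multipliers is denoted by $\mathcal M_{\min}(d)$.

Under (SC) and (SOSC), requirement (1.3) can be replaced by $x^j\to\bar x$; see Proposition 2.3.

Our question is how large $\mathcal M_{\min}(d)$ can be for a typical $d$, assuming (SC). In corank one it has at most one element. In corank two the critical multipliers typically form a curve, and a single direction can preserve on the order of $\nu^2$ of them. Our main result is that *at most $\max\{1,\nu\}$ multipliers are minimizing, and this bound is exact* (Theorems 3.2 and 3.3). The proof compares the second-order conditions at all triples of minimizers, and concludes that their primal directions are linearly independent. It requires no constraint qualification and no definiteness.

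For corank $k\ge3$ and $\nu\ge3k$ we give examples with at least $(\nu/(6k))^{k-1}$ minimizing multipliers (Theorem 4.1). The exact order of growth for $k\ge3$ is left open.

## 2 The Limiting Problem

This section reduces the question to one about quadratic forms. Reductions of this kind are standard in square-root sensitivity analysis; see [1, 2] and [6, Theorem 3.1]. We prove the versions that we need.

Let $W$ be a quadratic form on a finite-dimensional space $V$, and let $q$ be a homogeneous quadratic mapping from $V$ to a Euclidean space. Consider the problem

$$\text{minimize } W[v]\quad\text{subject to}\quad q(v)=b.\tag{2.1}$$

We call $(v,p)$ a *second-order pair* if, with $M=W+\langle p,q\rangle$,

$$q(v)=b,\qquad M[v,\cdot]=0,\qquad M[u]\ge0\quad\forall\,u\in\ker q'(v).\tag{2.2}$$

The pair is *nondegenerate* if, in addition, $q'(v)$ is onto and $M$ is positive definite on $\ker q'(v)$. Both notions are invariant under $v\mapsto-v$.

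Assume (SC). The *limiting problem* of (1.1) is (2.1) with $V=T\times\mathbf R^m$, $v=(\xi,\omega)$, $b=b(d)$ and $W=W_{y^\circ}$, where

$$q(v)=P\big(g_{xx}(\bar\sigma,\bar x)[\xi,\xi]+(0,\omega_1^2,\dots,\omega_m^2)\big),\qquad W_y[v]=H(y)[\xi]+\sum_{i=1}^m\mu_i\omega_i^2.\tag{2.3}$$

For $y\in y^\circ+Y$ we have $W_y=W_{y^\circ}+\langle y-y^\circ,q\rangle$. We therefore write the pairs of this problem as $(v,y)$ instead of $(v,y-y^\circ)$.

The variable $\omega$ comes from squared slacks. Put $z=(x,w)\in\mathbf R^n\times\mathbf R^m$, $\bar z=(\bar x,0)$, and

$$\hat g(\sigma,z)=g(\sigma,x)+\tfrac12(0,w_1^2,\dots,w_m^2),\qquad\hat L=f+\langle y,\hat g\rangle,\qquad\hat J=\hat g_z(\bar\sigma,\bar z).$$

Then $\ker\hat J=V$ and $\operatorname{im}\hat J=Y^\perp$. With a solution $(x^j,y^j)$ of (1.2) for $\sigma=\sigma^j$ we associate $z^j=(x^j,w^j)$, where $w^j_i=(-2G_i(\sigma^j,x^j))^{1/2}$. It satisfies $\hat g(\sigma^j,z^j)=0$ and $\hat L_z(\sigma^j,z^j,y^j)=0$.

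**Lemma 2.1** *Suppose that $t_j\to0+$, $\sigma^j=\bar\sigma+t_jd+o(t_j)$, $y^j\to y\in\mathcal M$ and $(z^j-\bar z)/t_j^{1/2}\to v$. Then $v\in V$, $q(v)=b(d)$, $W_y[v,\cdot]=0$, and*

$$f(\sigma^j,x^j)=f(\bar\sigma,\bar x)+t_jL_\sigma(\bar\sigma,\bar x,y)d+o(t_j).\tag{2.4}$$

**Proof.** Taylor expansion at $(\bar\sigma,\bar z)$ gives

$$0=\hat J(z^j-\bar z)+t_j\big(g_\sigma d+\tfrac12\hat g_{zz}[v,v]\big)+o(t_j),$$

$$0=\hat J^{\mathrm T}(y^j-y)+t_j^{1/2}\hat L_{zz}(\bar\sigma,\bar z,y)v+o(t_j^{1/2}).$$

Dividing the first relation by $t_j^{1/2}$ yields $v\in V$. Applying $P$ to it and dividing by $t_j$ yields $q(v)=b(d)$. Multiplying the second relation by vectors of $V$ yields $W_y[v,\cdot]=0$. Finally, expand $f(\sigma^j,x^j)=\hat L(\sigma^j,z^j,y)$, and use $\hat L_z(\bar\sigma,\bar z,y)=0$ and $W_y[v]=0$. ■

**Proposition 2.1** *Assume (SC), and let $b(d)$ be a regular value of $q$. If $y\in\mathcal M_{\min}(d)$ has the primal direction $\xi$, then $((\xi,\omega),y)$ is a second-order pair of the limiting problem for some $\omega$.*

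**Proof.** Take sequences as in Definition 1.1 with $(x^j-\bar x)/t_j^{1/2}\to\xi$. Since $y^\circ-y\in Y$, (1.3) implies $\langle y^\circ-y,g(\sigma^j,x^j)\rangle=O(t_j)$. For large $j$, the constraints with $\mu_i>0$ are active at $x^j$. Hence

$$\sum_{i:\,\mu_i=0}\mu^\circ_iG_i(\sigma^j,x^j)=O(t_j).$$

All terms are nonpositive, so $w^j=O(t_j^{1/2})$. Along a subsequence, $(z^j-\bar z)/t_j^{1/2}\to v=(\xi,\omega)$. Lemma 2.1 gives the first two conditions in (2.2).

Furthermore,

$$\big(I-P+t_j^{-1/2}P\big)\hat g_z(\sigma^j,z^j)\ \to\ \hat J+P\hat g_{zz}(\bar\sigma,\bar z)[v,\cdot].\tag{2.5}$$

The limit is onto because $q'(v)$ is onto, and its kernel is $\ker q'(v)$. Thus $\hat g_z(\sigma^j,z^j)$ is onto for large $j$, and every $u\in\ker q'(v)$ is a limit of vectors $u^j\in\ker\hat g_z(\sigma^j,z^j)$. The point $z^j$ locally minimizes $f(\sigma^j,\cdot)$ subject to $\hat g(\sigma^j,\cdot)=0$. By the second-order necessary condition, $\hat L_{zz}(\sigma^j,z^j,y^j)[u^j]\ge0$. In the limit, $W_y[u]\ge0$. ■

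**Proposition 2.2** *Let $y\in\mathcal M$ be strictly complementary, and let $((\xi,0),y)$ be a nondegenerate pair of the limiting problem. Then, for small $t>0$, problem (1.1) with $\sigma=\bar\sigma+td$ has strict local minimizers $\bar x\pm t^{1/2}\xi+o(t^{1/2})$ whose multipliers tend to $y$.*

**Proof.** Put $\tau=t^{1/2}$. We seek a solution $(\bar x+\tau\xi',\,y+\eta+\tau\zeta)$, with $\eta\in Y$ and $\zeta\in Y^\perp$, of

$$\tau^{-1}L_x=0,\qquad\tau^{-1}(I-P)g+\tau^{-2}Pg=0.$$

As $\tau\to0$, the left-hand sides converge locally uniformly, together with their first derivatives in $(\xi',\eta,\zeta)$, to

$$H(y+\eta)\xi'+J^{\mathrm T}\zeta,\qquad J\xi'+Pg_\sigma d+\tfrac12Pg_{xx}[\xi',\xi'].$$

This mapping vanishes at $(\xi,0,\zeta^0)$ for a suitable $\zeta^0$. Its Jacobian there, in the variables $(\xi',\eta+\zeta)$, is

$$\begin{pmatrix}H(y)&K^{\mathrm T}\\K&0\end{pmatrix},\qquad K=J+Pg_{xx}[\xi,\cdot].$$

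By nondegeneracy, $K$ is onto and $H(y)$ is positive definite on $\ker K$, so the Jacobian is nonsingular. Hence the equations have solutions tending to $(\xi,0,\zeta^0)$. Their inequality multipliers are positive for small $\tau$. As in (2.5), the kernels of the constraint Jacobians tend to $\ker K$, so these solutions satisfy the second-order sufficient condition. The same argument applies to $-\xi$. ■

The next estimate is of the same type as [6, Theorem 3.3].

**Proposition 2.3** *Assume (SC) and (SOSC). If $(x^j,y^j)$ solves (1.2) for $\sigma=\sigma^j$, and $(\sigma^j,x^j,y^j)\to(\bar\sigma,\bar x,y)$, then $\|x^j-\bar x\|=O(\|\sigma^j-\bar\sigma\|^{1/2})$.*

**Proof.** Otherwise Lemma 2.1 applies along a subsequence, with $t_j=\|z^j-\bar z\|^2$ and $d=0$. It gives $v=(\xi,\omega)\ne0$ with $q(v)=0$ and $W_y[v]=0$. Then $W_{y'}[v]=0$ for all $y'\in\mathcal M$. This contradicts (SOSC) if $\xi\ne0$, and (SC) if $\xi=0$. ■

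Our examples will be obtained from the following construction.

**Lemma 2.2** *Consider a problem (2.1) on $\mathbf R^\nu$ with data $W$, $q^0:\mathbf R^\nu\to\mathbf R^k$ and $b^0$. Suppose that it has nondegenerate pairs with distinct multipliers $p_1,\dots,p_N$, and that $W+\langle p_0,q^0\rangle$ is positive definite for some $p_0$.*

*Then there is a problem (1.1) with $l=0$, $m=k+1$, corank $k$ and $\dim T=\nu$, satisfying MFCQ, (SC) and (SOSC), such that $\mathcal M_{\min}(d)$ contains $N$ strictly complementary multipliers for all $d$ in a nonempty open set.*

**Proof.** Take a simplex with vertices $\pi_0,\dots,\pi_k\in\mathbf R^k$ containing $p_0,\dots,p_N$ in its interior. In the variables $(x_0,x)\in\mathbf R\times\mathbf R^\nu$, consider

$$\text{minimize } x_0\quad\text{subject to}\quad\tfrac12\big(W[x]+\langle\pi_i,q^0(x)\rangle\big)-x_0-\sigma_i\le0,\quad i=0,\dots,k,$$

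at the origin, with $\bar\sigma=0$. Here $\mathcal M$ is the unit simplex, $T=\{0\}\times\mathbf R^\nu$, and $Y=\{\mu\mid\sum\mu_i=0\}$. On $T$ we have $H(\mu)=W+\langle\sum\mu_i\pi_i,q^0\rangle$. Thus MFCQ, (SC) and (SOSC) hold.

The map $\Lambda\beta=P(\langle\pi_i,\beta\rangle)_{i=0}^k$ is an isomorphism of $\mathbf R^k$ onto $Y$. Moreover, $q(\xi,0)=\Lambda q^0(\xi)$ and $b(d)=2Pd$. By the implicit function theorem, the given pairs persist when $b^0$ is replaced by a nearby vector. Therefore Proposition 2.2 applies to all of them whenever $2\Lambda^{-1}Pd$ is close to $b^0$. ■

## 3 Corank Two

If $q$ has two components and $b\ne0$, a linear change of the constraints brings (2.1) to the form

$$\text{minimize } W[v]\quad\text{subject to}\quad A[v]=0,\quad B[v]=1.\tag{3.1}$$

We write the multiplier as $p=(a,c)$, with $M=W+aA-cB$. For a second-order pair, $c=W[v]$ is then the objective value.

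Problem (3.1) contains the minimization of a quadratic function on a sphere, for which Martínez [8] proved that there is at most one local nonglobal minimizer. See [11] for an extension to other quadrics. Song, Liu, Wang and Xia [10] studied homogeneous problems with one or two constraints. In their setting, local minimizers are global for one constraint. For two constraints there may be infinitely many local nonglobal minimizers, and at each of them $M$ has exactly one negative eigenvalue.

The only general count known to us is algebraic. By [9], a problem with a quadratic objective and $k$ quadratic equality constraints in $\nu$ variables has at most $2^k\binom\nu k$ nonsingular KKT points. For $k=2$ this is $2\nu(\nu-1)$. The following theorem gives a linear bound for minimizers, with no assumptions on the three forms.

**Theorem 3.1** *Let $(v_i,p_i)$, $p_i=(a_i,c_i)$, $i=1,\dots,N$, be second-order pairs of (3.1), with $N\ge2$ and $c_1<\dots<c_N$. Put $M_i=W+a_iA-c_iB$. Then:*

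*(i) Every $p_i$ is an extreme point of the convex hull of $p_1,\dots,p_N$.*

*(ii) The vectors $v_1,\dots,v_N$ are linearly independent. This remains true if $v_1$ is replaced by any $u$ with $M_2[u]<0$.*

**Proof.** Put $A_{ij}=A[v_i,v_j]$. If $A[v_r,u]=0$, then $u-B[v_r,u]v_r$ is annihilated by both constraint gradients at $v_r$. Since $M_r[v_r,\cdot]=0$, (2.2) gives

$$A[v_r,u]=0\quad\Longrightarrow\quad M_r[u]\ge0.\tag{3.2}$$

For arbitrary $u,u'$, put $\alpha=A[v_r,u]$ and $\alpha'=A[v_r,u']$. Applying (3.2) to $\alpha'u-\alpha u'$, we obtain

$$\alpha'^2M_r[u]+\alpha^2M_r[u']\ \ge\ 2\alpha\alpha'M_r[u,u'].\tag{3.3}$$

By feasibility, $M_r[v_i]=c_i-c_r$, which is negative for $i<r$. Hence (3.2) implies

$$A_{ij}\ne0\qquad\text{for all }i\ne j.\tag{3.4}$$

For $i<j$, the function $(a,c)\mapsto(W+aA-cB)[v_i,v_j]$ is affine, vanishes at $p_i$ and $p_j$, and has $a$-derivative $A_{ij}$. Therefore, for every $r$,

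$$M_r[v_i,v_j]=\frac{A_{ij}\,\Delta_{ijr}}{c_j-c_i},\qquad\Delta_{ijr}=\det\begin{pmatrix}1&c_i&a_i\\1&c_j&a_j\\1&c_r&a_r\end{pmatrix}.\tag{3.5}$$

Now let $i<j<r$, and use (3.3) with $u=v_i$ and $u'=v_j$. The left-hand side is negative. In view of (3.5), we arrive at the sign rule

$$A_{ij}A_{ir}A_{jr}\,\Delta_{ijr}<0\qquad\text{for all }i<j<r.\tag{3.6}$$

We first prove (i). By (3.6), no three of the points $p_i$ are collinear. For $i<j<r<h$, multiply the four corresponding inequalities (3.6). Each entry of $(A_{ij})$ that occurs does so twice, so

$$\Delta_{jrh}\Delta_{irh}\Delta_{ijh}\Delta_{ijr}>0.$$

Up to a factor, the only affine dependence among $p_i,p_j,p_r,p_h$ has the coefficients $\Delta_{jrh},-\Delta_{irh},\Delta_{ijh},-\Delta_{ijr}$. Their sum is zero and their product is positive, so exactly two of them are positive. Thus none of the four points lies in the convex hull of the other three. Carathéodory's theorem gives (i).

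We turn to (ii). By (3.4), we may change the signs of the vectors so that $A_{2j}>0$ for all $j\ne2$. Apply (3.6) to the triples $(2,i,j)$ and $(1,2,j)$. Since $\Delta_{ij2}=\Delta_{2ij}$ and $\Delta_{1j2}=-\Delta_{12j}$, formula (3.5) yields

$$M_2[v_i,v_j]<0\quad(3\le i<j),\qquad M_2[v_1,v_j]>0\quad(j\ge3).\tag{3.7}$$

Let $\beta_3,\dots,\beta_N$ be real numbers, not all zero, and put $u'=\sum_{j\ge3}|\beta_j|v_j$. Then $\alpha=A_{21}>0$, $\alpha'=A[v_2,u']>0$, and $M_2[v_1,u']>0$. By (3.3),

$$\alpha^2M_2[u']\ \ge\ 2\alpha\alpha'M_2[v_1,u']+\alpha'^2(c_2-c_1)\ >\ 0.$$

As in the classical argument for vectors at pairwise obtuse angles, the first group of inequalities in (3.7) now gives

$$M_2\Big[\sum_{j\ge3}\beta_jv_j\Big]\ \ge\ M_2[u']\ >\ 0.\tag{3.8}$$

Finally, let $M_2[u]<0$, which holds for $u=v_1$. Suppose that $\gamma_1u+\sum_{j\ge2}\gamma_jv_j=0$. Since $M_2[v_2,\cdot]=0$,

$$\gamma_1^2M_2[u]=M_2\Big[\sum_{j\ge3}\gamma_jv_j\Big],$$

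where the sum is empty if $N=2$. By (3.8), $\gamma_1=0$ and $\gamma_j=0$ for $j\ge3$. Then $\gamma_2=0$ as well. ■

**Corollary 3.1** *For arbitrary forms $W$, $A$, $B$, problem (3.1) has at most $2\dim V$ strict local minimizers.*

**Proof.** Let $\pm v_1,\dots,\pm v_N$ be distinct strict local minimizers.

Suppose first that $A$ is semidefinite. Then (3.1) is a problem on $\ker A$ with the single regular constraint $B[v]=1$. The necessary conditions at $v_i$ show that $W-W[v_i]B$ is positive semidefinite on $\ker A$, with $v_i$ in its kernel. So all $v_i$ have the same value and lie in the same kernel. If $N\ge2$, then $W$ is constant on the feasible part of the span of $v_1$ and $v_2$, contrary to strictness. Hence $N\le1$.

Let $A$ be indefinite. Take closed balls centered at the $v_i$ in which they are the unique minimizers. Choose a form $U$ for which the numbers $U[v_i]$ are distinct. The minimum of $W+\varepsilon U$ over the feasible part of the $i$-th ball is $W[v_i]+\varepsilon U[v_i]+o(\varepsilon)$. Fix a small $\varepsilon>0$ for which these minima are distinct and are attained only in the interiors of the balls.

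Next, replace $A$ by nonsingular forms $A'\to A$. An indefinite form takes both signs near each of its zeros. Thus every feasible point is a limit of points feasible for $A'$, the normalization $B[v]=1$ being restored by scaling. For $A'$ close to $A$, the $N$ minima are therefore still distinct and attained in the interiors. The constraint gradients at these minimizers are linearly independent, because $A'[v,\cdot]\ne0$, $A'[v]=0$ and $B[v]=1$. We obtain $N$ second-order pairs with distinct values, and Theorem 3.1 gives $N\le\dim V$. ■

We return to (1.1), assuming (SC) and $k=2$. Let $Z$ be the set of $y$ in the plane $y^\circ+Y$ at which the rank of $W_y$ is smaller than its maximum over this plane. This is a proper algebraic subset, so it contains only finitely many straight lines. The *exceptional set* $E\subset Y$ consists of:

- the origin and the critical values of $q$;
- the multiples of the vectors $Pe_{l+i}$, $i=1,\dots,m$, where $e_1,\dots,e_{l+m}$ is the standard basis;
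- the vectors orthogonal to some straight line contained in $Z$.

The critical values of $q$ form a semialgebraic cone, which has measure zero by Sard's theorem. Hence $E$ is contained in finitely many lines through the origin. If $d\mapsto b(d)$ is onto $Y$, as it is for right-hand side perturbations, then the directions with $b(d)\in E$ lie in finitely many hyperplanes.

**Theorem 3.2** *Assume (SC).*

*(i) If $k=1$ and $b(d)\ne0$, then $|\mathcal M_{\min}(d)|\le1$.*

*(ii) If $k=2$ and $b(d)\notin E$, then*

$$|\mathcal M_{\min}(d)|\le\max\{1,\nu\}.$$

*Moreover, in case (ii) every minimizing multiplier is an extreme point of the convex hull of $\mathcal M_{\min}(d)$. If there are at least two of them, then any primal directions, one for each multiplier, are linearly independent.*

**Proof.** Write $b=b(d)$. In case (i), $b$ is a regular value, since $q'(v)v=2q(v)$. The limiting problem has the form (3.1) with $A=0$, and the multiplier is determined by $c$. By Proposition 2.1 and (3.4), two different values of $c$ cannot occur.

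In case (ii), choose a basis $\eta^A,\eta^B$ of $Y$ with $\langle\eta^A,b\rangle=0$ and $\langle\eta^B,b\rangle=1$. The limiting problem takes the form (3.1), with

$$A=\langle\eta^A,q\rangle,\qquad B=\langle\eta^B,q\rangle,\qquad y=y^\circ+a\eta^A-c\eta^B.$$

Take $N\ge2$ distinct minimizing multipliers, with primal directions $\xi_1,\dots,\xi_N$. Proposition 2.1 supplies second-order pairs $(v_j,(a_j,c_j))$ with $v_j=(\xi_j,\omega^j)$.

We first show that the $c_j$ are distinct. Observe that

$$W_y[v,\cdot]=0,\quad B[v]\ne0\qquad\Longrightarrow\qquad y\in Z.\tag{3.9}$$

Indeed, let $U$ be a complement of $\ker W_y$. On $U\oplus\mathbf Rv$, the determinant of $W_y+\varepsilon B$ equals $\varepsilon B[v]\det(W_y|_U)+O(\varepsilon^2)$. Thus the rank increases for small $\varepsilon\ne0$.

Suppose that $c_1=c_2=c$, so that $a_1\ne a_2$. Then

$$M_1[v_2,\cdot]=(a_1-a_2)A[v_2,\cdot].$$

Evaluating at $v_1$ and $v_2$ gives $A_{12}=0$ and $M_1[v_2]=0$. By (3.2), $M_1$ is positive semidefinite on $\ker A[v_1,\cdot]$, which contains $v_2$. Hence $M_1[v_2,\cdot]$ vanishes on this subspace. Consequently, $A[v_2,\cdot]=\kappa A[v_1,\cdot]$ for some $\kappa$. For every $a$, the vector

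$$v(a)=\kappa(a-a_2)v_1-(a-a_1)v_2$$

then lies in the kernel of $W+aA-cB$. For $a$ near $a_2$ we have $B[v(a)]>0$. By (3.9), $Z$ contains a segment parallel to $\eta^A$, and hence the whole line through it. This line is orthogonal to $b$, contrary to $b\notin E$.

We may thus assume $c_1<\dots<c_N$. Theorem 3.1 (i) gives convex position.

Next we show that $\omega^j=0$ for $j\ge2$. Suppose that $\omega^j_i\ne0$. Let $y=(\lambda,\mu)$ be the $j$-th multiplier, and let $u\in V$ be the $i$-th unit vector of the factor $\mathbf R^m$. By (2.3), $0=M_j[v_j,u]=\mu_i\omega_i^j$. Thus $\mu_i=0$ and $M_j[u,\cdot]=0$. Since $y^\circ-y\in Y$ and $\mu_i^\circ>0$, we have $Pe_{l+i}\ne0$. This vector is not parallel to $b$, so

$$A[v_j,u]=\omega_i^j\langle\eta^A,Pe_{l+i}\rangle\ne0.$$

Therefore $V=\ker A[v_j,\cdot]\oplus\mathbf Ru$, and (3.2) makes $M_j$ positive semidefinite on $V$. This contradicts $M_j[v_1]<0$.

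Finally, the inequality multipliers are nonnegative, so (2.3) gives $M_2[(\xi_1,0)]\le M_2[v_1]<0$. By Theorem 3.1 (ii), the vectors $(\xi_1,0),(\xi_2,0),\dots,(\xi_N,0)$ are linearly independent. In particular, $N\le\nu$. ■

The theorem counts multipliers; several perturbed minimizers may share the same limiting multiplier. Under standard assumptions, it accounts for all local minimizers tending to $\bar x$.

**Corollary 3.2** *Assume MFCQ, (SC), (SOSC), $k=2$ and $b(d)\notin E$. Then there is a set $\Gamma$ of at most $\max\{1,\nu\}$ real numbers with the following property. If $t_j\to0+$, $\sigma^j=\bar\sigma+t_jd+o(t_j)$, and $x^j\to\bar x$ are local minimizers of (1.1) for $\sigma=\sigma^j$, then*

$$\operatorname{dist}\Big(\frac{f(\sigma^j,x^j)-f(\bar\sigma,\bar x)}{t_j},\ \Gamma\Big)\to0.$$

**Proof.** By MFCQ, multipliers $y^j$ exist for large $j$ and are bounded. By Proposition 2.3, their limit points belong to $\mathcal M_{\min}(d)$. As in the proof of Proposition 2.1, every subsequence has a further subsequence to which Lemma 2.1 applies. By (2.4), we can take $\Gamma=\{L_\sigma(\bar\sigma,\bar x,y)d\mid y\in\mathcal M_{\min}(d)\}$. ■

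We now show that the bounds are attained.

**Theorem 3.3** *For every $\nu\ge2$ there is a problem (3.1) on $\mathbf R^\nu$, with $W$ positive definite, that has $\nu$ nondegenerate pairs with distinct values, and hence exactly $2\nu$ strict local minimizers.*

*Consequently, there is a problem (1.1) with three inequality constraints, $k=2$ and $\dim T=\nu$, satisfying MFCQ, (SC) and (SOSC), for which $|\mathcal M_{\min}(d)|=\nu$ on a nonempty open set of directions.*

**Proof.** Put $c_i=(3\nu)^i$, $i=1,\dots,\nu$, and define

$$\begin{aligned}A[x]&=\sum x_i^2-\Big(\sum x_i\Big)^2,\\ B[x]&=(2\nu+2)\sum c_ix_i^2-2\Big(\sum x_i\Big)\Big(\sum c_ix_i\Big),\\ W[x]&=(2\nu+1)\sum c_i^2x_i^2-\Big(\sum c_ix_i\Big)^2.\end{aligned}\tag{3.10}$$

The Cauchy–Schwarz inequality shows that $W$ is positive definite. The points $v_r=(2\nu c_r)^{-1/2}e_r$ are feasible. Take $p_r=(c_r^2,c_r)$. Then

$$M_r[x]=\sum_{i\ne r}D_ix_i^2-\Big(\sum_{i\ne r}(c_i-c_r)x_i\Big)^2,\qquad D_i=(c_i-c_r)(c_i-c_r+2\nu c_i).$$

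This expression does not involve $x_r$, so $M_r[v_r,\cdot]=0$.

For $i>r$ we have $D_i\ge(c_i/2)(2\nu c_i)=\nu c_i^2$. For $i<r$ both factors of $D_i$ are negative, and $D_i\ge(3\nu-1)(\nu-1)c_i^2\ge\nu c_i^2$. The equation $A[v_r,x]=0$ means that $\sum_{i\ne r}x_i=0$. On this hyperplane,

$$M_r[x]\ \ge\ \nu\sum_{i\ne r}c_i^2x_i^2-\Big(\sum_{i\ne r}c_ix_i\Big)^2\ \ge\ \sum_{i\ne r}c_i^2x_i^2.$$

The last sum vanishes only on $\mathbf Rv_r$. Hence $M_r$ is positive definite on the common kernel of $A[v_r,\cdot]$ and $B[v_r,\cdot]$. These two functionals are linearly independent, so $(v_r,p_r)$ is nondegenerate. Corollary 3.1 excludes further strict local minimizers.

For the second assertion, apply Lemma 2.2, remove the finitely many exceptional hyperplanes from the resulting open set, and use Theorem 3.2. ■

**Remark 3.1** After homogenization, Corollary 3.1 says that a ratio of two quadratic polynomials with positive denominator has at most $n+1$ strict local minimizers on a quadric in $\mathbf R^n$. This is sharp on a sphere. In (3.10), replace $B$ by a positive definite form $B+\kappa W$, $\kappa>0$. Near each $e_r$, the ratio $W/(B+\kappa W)$ is an increasing function of $W/B$. So it has strict local minima at $e_1,\dots,e_\nu$ on the sphere $\{x\mid\sum x_i=1,\ \|x\|=1\}$, which lies in an affine space of dimension $\nu-1$.

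**Remark 3.2** For $r\ge2$, the form $M_r$ in the last proof is positive definite on a subspace of dimension $\nu-2$ and negative at $v_1$. Its kernel is therefore one-dimensional. For optimization problems, the sufficient condition for stability in [6, Theorem 3.4] requires a kernel of dimension at least $k$; see [6, (3.90)]. It thus does not detect these $\nu-1$ minimizing multipliers.

Two examples show that neither minimality nor (SC) can be dropped from Theorem 3.2.

**Example 3.1** Take distinct nonzero numbers $\alpha_1,\dots,\alpha_\nu$, of which $\lfloor\nu/2\rfloor$ are positive. Consider

$$\text{minimize }\sum\alpha_i^2x_i^2\quad\text{subject to}\quad\sum\alpha_ix_i^2=\sigma_1,\quad\sum x_i^2=\sigma_2,$$

with $\bar\sigma=0$, $\bar x=0$ and $d$ near $(0,1)$. For $\sigma=td$ and each pair with $\alpha_i>0>\alpha_j$, there is a stationary point of size $O(t^{1/2})$ supported on $\{i,j\}$. Its multiplier is $(-\alpha_i-\alpha_j,\ \alpha_i\alpha_j)$. Thus $\lfloor\nu^2/4\rfloor$ distinct multipliers persist as multipliers of stationary points.

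**Example 3.2** Consider

$$\text{minimize }\sum_iix_i^2+\sum_{i\ne j}x_ix_j\quad\text{subject to}\quad\|x\|^2=\sigma,\quad-x\le0,$$

in $\mathbf R^n$, with $\bar\sigma=0$ and $\bar x=0$. Here $k=1$, $\nu=0$ and $\mathcal M=\mathbf R\times\{0\}$, so (SC) fails. For $\sigma>0$, each point $\sigma^{1/2}e_i$ is a strict local minimizer, with $\lambda=-i$ and $\mu_j=2\sigma^{1/2}$ for $j\ne i$. Hence there are at least $n$ minimizing multipliers in the direction $d=1$.

## 4 Higher Corank

The maximal numbers for $k=1$ and $k=2$ are $1$ and $\nu$. We show that, in order of magnitude, $\nu^{k-1}$ is attainable for every $k$.

**Theorem 4.1** *Let $k\ge3$ and $\nu\ge3k$. There is a problem (1.1) with $k+1$ inequality constraints, corank $k$ and $\dim T=\nu$, satisfying MFCQ, (SC) and (SOSC), such that*

$$|\mathcal M_{\min}(d)|\ge\Big(\frac{\nu}{6k}\Big)^{k-1}$$

*on a nonempty open set of directions.*

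The closest earlier result is due to Degtyarev, Itenberg and Kharlamov [3]. They showed that an intersection of three real quadrics can have a number of components quadratic in the dimension. The induction below borrows the idea of the classical Harnack–Hilbert constructions of plane curves, which also underlie that result: each step adds oscillations at a much smaller scale.

A *well* of a continuous function is a nonempty compact set on which the minimum of the function is not attained at any boundary point. Each well contains a local minimizer. It remains a well under uniformly small perturbations of the function on it.

**Lemma 4.1** *For every $r\ge1$ there is a symmetric $r\times r$ matrix polynomial $K_r(\theta)$ of degree at most two whose least eigenvalue has $r(r-1)/2$ pairwise disjoint wells, each of which is an interval.*

**Proof.** Denote the least eigenvalue by $\chi_r(\theta)$. We construct $K_r$ inductively, with three additional properties:

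- $\det K_r$ has $2r$ distinct real roots, at each of which $K_r$ is positive semidefinite of rank $r-1$;
- $K_r$ is positive definite on some open interval;
- $\chi_r\le0$ on the wells.

Start with $K_1=1-\theta^2$. Given $K_r$, let $\theta_1,\dots,\theta_{2r}$ be the roots of its determinant. Then $\operatorname{adj}K_r(\theta_i)=u_iu_i^{\mathrm T}$, where $u_i$ spans $\ker K_r(\theta_i)$. The coefficient of $\theta^2$ in $K_r$ is nonsingular, since $\det K_r$ has degree $2r$. The vectors $(u_i,\theta_iu_i)$ are eigenvectors of the companion matrix of $K_r$ for distinct eigenvalues, so they form a basis of $\mathbf R^{2r}$.

Choose $\alpha_1<\dots<\alpha_{2r+2}$ in an open interval $\Omega$ on which $K_r$ is positive definite. Put $\pi(\theta)=-\prod_j(\theta-\alpha_j)$. The $\theta_i$ lie outside $\Omega$, so $\pi(\theta_i)<0$. By the basis property, there is an affine function $w:\mathbf R\to\mathbf R^r$ with

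$$\langle w(\theta_i),u_i\rangle=(-\pi(\theta_i))^{1/2},\qquad i=1,\dots,2r.$$

The polynomial $\pi+w^{\mathrm T}(\operatorname{adj}K_r)w$ has degree at most $2r+2$ and vanishes at all $\theta_i$. It therefore equals $\kappa\det K_r$ for a polynomial $\kappa$ of degree at most two. For $\varepsilon>0$, set

$$K_{r+1}=\begin{pmatrix}K_r&\varepsilon w\\\varepsilon w^{\mathrm T}&\varepsilon^2\kappa\end{pmatrix},\qquad\text{so that}\qquad\det K_{r+1}=\varepsilon^2\pi.$$

On $\Omega$ the leading block is positive definite, so $\chi_{r+1}$ has the sign of $\pi$. This gives the first two properties. It also gives $r$ new wells $[\alpha_{2j},\alpha_{2j+1}]$, $j=1,\dots,r$, on which $\chi_{r+1}\le0$.

The old wells are disjoint from $\Omega$. On them $\chi_{r+1}\le\chi_r\le0$, and $\chi_{r+1}\to\chi_r$ uniformly as $\varepsilon\to0$. They therefore remain wells for small $\varepsilon$. ■

**Lemma 4.2** *For every $r\ge1$, there is a quadratic form $\varphi$ in $(u,u',\theta)\in\mathbf R^r\times\mathbf R^r\times\mathbf R$ with $r(r-1)/2$ disjoint wells on the manifold*

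$$S=\{(u,u',\theta)\mid\|u\|^2=1,\ \langle u,u'\rangle=\theta\}.$$

**Proof.** Write $K_r=K^0+\theta K^1+\theta^2K^2$, and put

$$\varphi=R(\|u'\|^2-\theta^2)+K^0[u]+K^1[u,u']+K^2[u'].$$

On $S$ we have $\|u'\|^2-\theta^2=\|u'-\theta u\|^2$. Where this vanishes, $\varphi=K_r(\theta)[u]$. For a well $I$ from Lemma 4.1, let

$$C=\{(u,u',\theta)\in S\mid\theta\in I,\ \|u'-\theta u\|\le1\}.$$

As $R\to\infty$, the minimum of $\varphi$ on $C$ tends to $\min_I\chi_r$. Its minimum on the boundary of $C$ in $S$ tends to $\min_{\partial I}\chi_r$, which is larger. So all these sets are wells for large $R$. ■

**Proof of Theorem 4.1.** Put $r=\lfloor\nu/k\rfloor-1$. Then $r\ge2$ and $r\ge\nu/(3k)$. Write $k-1=2h+e$ with $e\in\{0,1\}$.

We first choose a space $V_0$, forms $W_0$ and $B_0$ on it with $B_0$ positive definite, a linear functional $\ell$, and a manifold $X_0$.

- If $e=0$, take $V_0=\mathbf R$, $W_0=0$, $B_0[x]=x^2$, $\ell(x)=x$ and $X_0=\{1\}$.
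- If $e=1$, take $V_0=\mathbf R^r$ and the forms (3.10) in $r$ variables. Put $W_0=W$, $B_0=B+\kappa W$ as in Remark 3.1, $\ell(x)=\sum x_i$, and $X_0=\{x\mid A[x]=0,\ \ell(x)=1\}$.

In both cases $W_0/B_0$ has $r^e$ disjoint wells on $X_0$.

Since $r+h(2r+1)\le k(r+1)\le\nu$, we can write $\mathbf R^\nu=V_0\times V_1$, where $V_1$ consists of $h$ blocks $(u,u',\theta)$ and possibly some further variables. On each block impose the homogeneous quadratic equations

$$\|u\|^2=\ell(x)^2,\qquad\langle u,u'\rangle=\theta\,\ell(x).$$

If $e=1$, impose $A[x]=0$ as well. This gives $k-1$ equations. On the hyperplane $\ell=1$ they define a manifold $X=X_0\times X_1$, along which their gradients are linearly independent. Here $X_1$ is the product of $h$ copies of $S$ and a Euclidean space.

Let $\psi$ be the form on $V_1$ equal to the sum of $\varphi$ over the blocks plus the squared norm of the further variables. Products of wells are wells of this sum. Hence $\psi$ has $(r(r-1)/2)^h$ disjoint wells on $X_1$. Consider on $X$ the function

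$$(x,x')\mapsto\frac{W_0[x]+\varepsilon\psi[x']}{B_0[x]+\delta\|x'\|^2}.\tag{4.1}$$

First let $\delta=0$, and let $C_0\subset X_0$ and $C_1\subset X_1$ be wells as above. For small $\varepsilon>0$, the minimum of (4.1) on $C_0\times C_1$ is not attained on $\partial C_0\times C_1$. Nor is it attained on $C_0\times\partial C_1$, because replacing $x'$ by a minimizer of $\psi$ on $C_1$ lowers the value. So $C_0\times C_1$ is a well. It remains one for small $\delta>0$, and then the denominator $\tilde B$ of (4.1) is positive definite. The number of these disjoint wells is

$$N=r^e\Big(\frac{r(r-1)}2\Big)^h\ \ge\ \Big(\frac r2\Big)^{k-1}\ \ge\ \Big(\frac\nu{6k}\Big)^{k-1}.$$

The map $v\mapsto vv^{\mathrm T}/\tilde B[v]$ embeds $X$ in the space of symmetric matrices. Almost every linear function on an embedded manifold is a Morse function [5, Chapter 1, §7]. After a small change of the numerator in (4.1), each well therefore contains a minimizer with positive definite Hessian. A further small change, as in the proof of Corollary 3.1, makes the values of these minimizers distinct.

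Rescale the minimizers so that $\tilde B[v]=1$. They give $N$ nondegenerate pairs for the minimization of the numerator subject to the $k-1$ equations and $\tilde B[v]=1$. Their multipliers are distinct, since their values are. As $\tilde B$ is positive definite, Lemma 2.2 applies. ■

**Remark 4.1** By [9] and the symmetry $v\mapsto-v$, a problem (2.1) on $\mathbf R^\nu$ with $k$ constraints and $b\ne0$ has at most $2^{k-1}\binom\nu k$ multipliers belonging to nondegenerate pairs. For $k=1,2$ the true order is $\nu^{k-1}$, by Section 3. For $k\ge3$ a factor of order $\nu$ separates this upper bound from our construction, and we do not know whether $\nu^{k-1}$ is again the true order.
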